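# A Simple Proof of the Minimax Redundancy Lower Bound for Smooth Density Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of Yu's lower bound, of order $n^{1/(2s+1)}$, on the minimax expected redundancy for $n$ independent observations from a density of Hölder smoothness $s$ on $[0,1]$. Each sign of the usual hypercube subclass is encoded with the help of one linear statistic of the data, and the cost of this code is bounded by one scalar inequality. No distance between densities is computed. Yu's explicit constant is recovered whenever the prescribed number of subintervals is an integer, as the original construction requires, and for all large $n$ when that number is rounded up.**

## I. Introduction

Rissanen [9] identified $\frac{k}{2}\log n$ as the price of not knowing the source in a regular $k$-parameter family. For a class of smooth densities the price is a power of $n$. The order $n^{1/3}$ for the Lipschitz class was found by Rissanen, Speed, and Yu [10] and, in the minimax sense, by Yu and Speed [13]. Yu [12] then proved a minimax lower bound of order $n^{1/(2s+1)}$ for smoothness $s\ge 1$, with an explicit constant. That proof bounds the mutual information between the data and a random vertex of a hypercube of densities, starting from a general theorem of Haussler and Opper [5].

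This correspondence proves Yu's theorem, including the bound on mutual information and its constant, by a more direct route. To show that the data carry much information about the vertex, it suffices to exhibit a short code for the vertex given the data. We use a logistic code based on the empirical sums of the perturbation functions. Its analysis needs only the nonnegativity of Kullback–Leibler divergence, the concavity of the logarithm, and a quadratic upper bound on $(1+u)e^{-u}$.

## II. A Review

We first describe the known arguments and the origin of the ideas used below. Section III does not depend on any result quoted here. All logarithms are natural.

A joint density $q_n$, viewed as an idealized code, has expected redundancy $E_{f^n}\log(f^n/q_n)$ on independent and identically distributed (i.i.d.) data from $f$. The minimax redundancy over a class is at least the mutual information $I(\mu)$ between source and data under any prior $\mu$ on the class (Gallager [4]). The difficulty lies in bounding $I(\mu)$ from below.

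Yu [12] applies the inequality

$$I(\mu)\ \ge\ -E_{f}\log E_{f'}\exp\Big\{-\frac n4\int\big(\sqrt f-\sqrt{f'}\big)^2\Big\} \tag{1}$$

of [5], where $f$ and $f'$ are drawn independently from $\mu$. It is developed further in [6], and a proof by Fubini's theorem and repeated use of Jensen's inequality appears in the appendix of [3]. Once (1) is proved, three steps remain in [12]. The Hellinger distance between two vertices is expressed through their Hamming distance, the Hellinger length of an edge is bounded below, and the double expectation is evaluated with the binomial moment generating function.

The rate can also be reached through estimation theory. Yu and Speed [13] write the redundancy as a sum of prediction errors and apply Assouad's technique. Metric entropy methods, as in [6] and Yang and Barron [11], cover far more general classes, but need a packing estimate as well as an information inequality.

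Another possibility is to treat each coordinate of the hypercube as the input of a binary channel. The cutoff-rate inequality $I\ge\log(2/(1+Z))$, where $Z$ is the Bhattacharyya parameter [1, Proposition 1], then replaces (1). One still has to prove that inequality and to bound the affinity $Z$ between two laws of the whole sample. There is also an elementary second-moment bound, $I(\sigma;Y)\ge (E\sigma Y)^2/(2EY^2)$ for a fair sign $\sigma$ (see, e.g., [14, Appendix C.1]). It never gives more than $1/2$ per coordinate, while Yu's bound can give nearly $\log 2$, so it does not recover the full theorem.

Our argument uses two standard devices. One is to replace the posterior by a convenient conditional distribution, as in Barber and Agakov [2]. Its bit-by-bit form is familiar in mismatched decoding [7, Theorem 2]. The other is Chernoff's use of the exponential moment of an i.i.d. sum. Our contribution is the observation that, with a logistic function of a *linear* statistic, these devices give Yu's constant at once. Neither (1) nor the three steps following it are then needed.

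## III. Minimax Lower Bounds for Smooth Density Classes: A Proof by Linear Statistics

Let $C>0$ and $s=k+\nu$, where $k\ge0$ is an integer and $0<\nu\le1$. The class $LIP(s,C)$ consists of the $k$-times differentiable densities $f$ on $[0,1]$ such that, for all $x,y$,

$$|f^{(i)}(x)|\le C\quad(1\le i\le k),\qquad |f^{(k)}(x)-f^{(k)}(y)|\le C|x-y|^\nu .$$

Its minimax expected redundancy is

$$R_n=\inf_{q_n}\ \sup_{f\in LIP(s,C)}E_{f^n}\log(f^n/q_n).$$

We use the same hypercube as [12]. Let $g$ be a $k$-times differentiable function on the real line that vanishes outside $(0,1)$, has a $\nu$-Hölder $k$th derivative, and satisfies

$$\int g=0,\qquad \int g^2=a_g>0.$$

An example is the derivative of a nonzero smooth function supported in $(0,1)$. Every perturbation function of [12] whose hypercube lies in $LIP(s,C)$ has these properties when extended by zero. For an integer $m\ge1$ and a constant $c>0$, put

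$$g_j(x)=cm^{-s}g(mx-j+1),\qquad f_\tau=1+\sum_{j=1}^m\tau_jg_j,\qquad \tau\in\{-1,1\}^m .$$

At each point at most one $g_j$ is nonzero, and

$$\int_0^1 g_j=0,\qquad \int_0^1 g_j^2=\delta:=a_gc^2m^{-2s-1}.$$

Call $c$ *admissible* if $|g_j|\le1$ for all $j$ and $f_\tau\in LIP(s,C)$ for all $\tau$. As in [12], we assume this throughout.

Every small enough $c$ is admissible for all $m$ at once. Indeed, let $K$ bound $|g|,\dots,|g^{(k)}|$ and the Hölder constant of $g^{(k)}$. Then $cK$ bounds the same quantities for each $g_j$. At most one $g_j$ contributes to $f_\tau^{(i)}(x)$, and at most two contribute to $f_\tau^{(k)}(x)-f_\tau^{(k)}(y)$. Hence $cK\le\min(1,C/2)$ suffices.

Let $\tau$ have the uniform distribution $\mu_m$ and, given $\tau$, let $X_1,\dots,X_n$ be i.i.d. with density $f_\tau$. Write $E$ for the joint expectation, $E_\tau$ for expectation given $\tau$, and $I(\mu_m)=I(\tau;X^n)$. If $h=2^{-m}\sum_\tau f_\tau^n$, then for every $q_n$

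$$\max_\tau E_\tau\log\frac{f_\tau^n}{q_n}\ \ge\ E\log\frac{f_\tau^n}{q_n}\ =\ I(\mu_m)+D(h\,\|\,q_n)\ \ge\ I(\mu_m). \tag{2}$$

Thus $R_n\ge I(\mu_m)$.

To bound $I(\mu_m)$, consider the statistics

$$S_j=\sum_{i=1}^n g_j(X_i),\qquad j=1,\dots,m.$$

The following lemma says that $S_j$ tends to have the sign $\tau_j$. Put $\kappa=1-2/e=0.264\ldots$, and note that $\kappa>1/4$.

*Lemma:* For every $\tau$ and $j$,

$$E_\tau\, e^{-\tau_jS_j}\le e^{-\kappa n\delta}.$$

*Proof:* For real $u\le1$,

$$1-(1+u)e^{-u}=u^2\int_0^1te^{-ut}\,dt\ \ge\ u^2\int_0^1te^{-t}\,dt=\kappa u^2 .$$

Take $u=\tau_jg_j(x)$. The other perturbations in $f_\tau$ have integral zero and are nonzero only where $e^{-u}=1$. Therefore

$$\int_0^1 f_\tau e^{-u}\,dx=\int_0^1(1+u)e^{-u}\,dx\ \le\ 1-\kappa\delta\ \le\ e^{-\kappa\delta}.$$

By independence, $E_\tau e^{-\tau_jS_j}$ is the $n$th power of the left side. □

Now encode $\tau$, given the data, using

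$$Q(\tau\mid X^n)=\prod_{j=1}^m\frac1{1+e^{-\tau_jS_j}} .$$

This is a probability distribution on $\{-1,1\}^m$, because $(1+e^{-t})^{-1}+(1+e^{t})^{-1}=1$. Since divergence is nonnegative, its mean code length is at least the conditional entropy of $\tau$. Jensen's inequality and the lemma then give

$$H(\tau\mid X^n)\ \le\ -E\log Q(\tau\mid X^n)=\sum_{j=1}^mE\log\big(1+e^{-\tau_jS_j}\big)\ \le\ m\log\big(1+e^{-\kappa n\delta}\big). \tag{3}$$

As $I(\mu_m)=m\log2-H(\tau\mid X^n)$, this is the desired bound.

It remains to choose $m$. Fix $A>0$, and let $a=An^{1/(2s+1)}$ and $m=\lceil a\rceil$. Since $4\kappa>1$, we have $m^{2s+1}\le4\kappa a^{2s+1}$ if $a$ is an integer, and also if $a\ge a_s:=\big((4\kappa)^{1/(2s+1)}-1\big)^{-1}$. In either case

$$m\ge An^{1/(2s+1)},\qquad \kappa n\delta\ge \frac{a_gc^2}{4A^{2s+1}}. \tag{4}$$

Together, (2)–(4) prove the following theorem.

*Theorem:* Let $s,C>0$, let $g$ be as above, and let $c$ be admissible. For all integers $m,n\ge1$,

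$$R_n\ \ge\ I(\mu_m)\ \ge\ m\Big(\log2-\log\big(1+e^{-\kappa na_gc^2m^{-2s-1}}\big)\Big). \tag{5}$$

In particular, let $A>0$ and $m=\lceil An^{1/(2s+1)}\rceil$. If $An^{1/(2s+1)}$ is an integer or is at least $a_s$, then

$$R_n\ \ge\ I(\mu_m)\ \ge\ A_{g,s}\,n^{1/(2s+1)},$$

where

$$A_{g,s}=A\Big(\log2-\log\big(1+e^{-a_gc^2/(4A^{2s+1})}\big)\Big)>0 .$$

The integer case is the theorem of [12], in which $An^{1/(2s+1)}$ is itself the number of subintervals.

For a bound at every sample size, fix $g$ and a value of $c$ that is admissible for all $m$. Apply (5) with $m=\lceil n^{1/(2s+1)}\rceil\le2n^{1/(2s+1)}$, so that $nm^{-2s-1}\ge2^{-2s-1}$. This gives the corollary.

*Corollary:* For all $s,C>0$ there is $b=b(s,C)>0$ such that

$$R_n\ge b\,n^{1/(2s+1)}\qquad\text{for every }n\ge1 .$$

For the Lipschitz class $LIP(1,C)$, the bound is $b\,n^{1/3}$.

*Remarks:*

1) The same code gives a bound for most vertices, of the kind proved in general by Merhav and Feder [8]. Let $L$ be the right side of (5). Fix $q_n$ and put $Z_\tau=2^m\int q_n(x^n)Q(\tau\mid x^n)\,dx^n$. The lemma holds for each $\tau$, so Jensen's inequality gives
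$$E_\tau\log(f_\tau^n/q_n)\ \ge\ E_\tau\log\big(2^mQ(\tau\mid X^n)\big)-\log Z_\tau\ \ge\ L-\log Z_\tau .$$
The $Z_\tau$ have average one. By Markov's inequality, for each $t>0$ the redundancy is at least $L-t$ on all but a fraction $e^{-t}$ of the vertices.

2) The proof of (3) uses only that the perturbations are nonzero on disjoint sets, are bounded by one in absolute value, and have integral zero and squared norm $\delta$. It therefore applies unchanged to $m^d$ scaled copies of a perturbation function on $[0,1]^d$, with $\delta=a_gc^2m^{-2s-d}$. For any class containing these hypercubes, the choice $m=\lceil n^{1/(2s+d)}\rceil$ gives the order $n^{d/(2s+d)}$ noted in [12].

3) If $|g_j|<1$, one may use $\operatorname{artanh}g_j$ in place of $g_j$ in $S_j$. The scalar inequality becomes $(1+u)e^{-\operatorname{artanh}u}=\sqrt{1-u^2}\le1-u^2/2$, and (5) holds with $1/2$ in place of $\kappa$. With this choice $Q$ is proportional to the square root of the likelihood, which connects the argument to the Hellinger and cutoff-rate bounds of Section II.
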